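# Sharp Limits on the Residual Set in Fixed-Time Stability of Hölder Systems under Non-vanishing Disturbances

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask how the residual set of a disturbed system constrains its convergence time. We consider time-invariant, $\alpha$-Hölder closed loops in $\mathbb R^n$, with $n\ge2$ and $0<\alpha<1$, under an additive disturbance of small size $\epsilon$ that may act on every coordinate. Two exponents decide the question, namely $\kappa_j=(j+(n-1)/\alpha)/n$ for $j=1,2$. First, convergence to a ball of radius $O(\epsilon^{\kappa_1}\log^\beta(1/\epsilon))$, uniformly in the initial state, forces the nominal system to be fixed-time stable if and only if $\beta<-1/n$. Second, for $\alpha<1/2$, some fixed-time stable system attains the radius $O(\epsilon^{\kappa_2}\log^\beta(1/\epsilon))$ by its least nominal settling-time bound if and only if $\beta>1/n$. The bounds hold for every closed loop in the class and use no Lyapunov function. The matching examples are feedback laws for the single integrator that carry the state along a tightly packed coil.

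## I. Introduction

Control tasks with a deadline are often handled through fixed-time stability (FxTS), which bounds the settling time independently of the initial state [2]. A non-vanishing disturbance weakens this guarantee in two ways: the target grows into a residual set, and the arrival may be late. Black, Garg and Panagou [1] quantify both effects through the inequality

$$\dot V\le -c_1V^{1+1/\mu}-c_2V^{1-1/\mu}+c_3, \tag{1}$$

and use it in a quadratic program for overtaking. If $\|\nabla V\|\le L$ and the disturbance has small size $\epsilon$, then $c_3=L\epsilon$. Their residual set $\{V\le c_3/(2\sqrt{c_1c_2})\}$ contains a ball of radius of order $\epsilon$. Their time bound exceeds its nominal value $\mu\pi/(2\sqrt{c_1c_2})$ by an amount of order $\epsilon$. Their gains make this nominal value equal to the deadline, so it is natural to ask how small the residual set could be if the deadline had to be kept.

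Smaller residual sets are known when the time is left free. The authors in [3, Section 5] show that suitable finite-time stable systems have an ultimate bound of higher than first order in $\epsilon$. Finite- and fixed-time input-to-state stability are developed in [4], [5]. These works derive robustness from conditions for fast convergence. In the other direction, asymptotic stability implies finite-time stability for homogeneous systems of negative degree [6], and FxTS can be obtained by rescaling suitable vector fields [7]. Least settling-time bounds are computed in [8]. Among impossibility results, [9] treats prescribed-time algorithms under measurement noise, and [10] gives sharp limits on accuracy and arrival time under a speed envelope. The limits in [10] do not depend on the dimension and are attained by radial feedback.

In this paper, we determine two thresholds that do depend on the dimension. For time-invariant $\alpha$-Hölder closed loops in $\mathbb R^n$, $n\ge2$, with disturbances on all coordinates, put

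$$\kappa_1=\frac1n+\frac{n-1}{n\alpha},\qquad \kappa_2=\frac2n+\frac{n-1}{n\alpha}. \tag{2}$$

The first threshold gives a converse to [1, Corollary 1]. If a radius $O(\epsilon^\kappa)$ with $\kappa>\kappa_1$ is reached uniformly in the initial state, then the nominal system must be FxTS. The second threshold limits every improvement of that corollary. A radius $O(\epsilon^\kappa)$ with $\kappa>\kappa_2$ cannot be guaranteed at the least nominal settling-time bound. We show that the first threshold is sharp for $0<\alpha<1$ and the second for $0<\alpha<1/2$, including the power of the logarithm. To our knowledge, both are new.

Two of our tools adapt familiar ideas. Closing a nearly periodic orbit by a linear correction is the elementary form of the closing lemma, and a similar correction is used for Lipschitz systems in [11]. Long paths hidden in a grid appear in lower bounds for local minimization [12].

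Section II gives the definitions and bounds the length of nominal trajectories. Section III constructs the feedback used in both examples. Section IV proves and discusses the main results, and Section V concludes.

## II. Mathematical Preliminaries

The norm $\|\cdot\|$ is Euclidean, and $B_r$ is the closed ball of radius $r$ about the origin. We write $X\lesssim Y$ if $X\le CY$ with $C$ independent of $\epsilon$, the scale and the trajectory, and $X\asymp Y$ if also $Y\lesssim X$. Throughout, $0<\alpha<1$, and $n\ge2$ unless stated otherwise.

### A. Fixed-Time Stability

Let $\mathcal H^\alpha$ be the class of vector fields $f:\mathbb R^n\to\mathbb R^n$ that are $\alpha$-Hölder on bounded sets. Consider

$$\dot x=f(x)+\phi,\qquad \|\phi\|\le\epsilon, \tag{3}$$

where $f\in\mathcal H^\alpha$ includes the plant and the feedback, and does not depend on $\epsilon$. An *$\epsilon$-solution* is a locally absolutely continuous curve, starting at $t=0$ from any state, with $\|\dot x-f(x)\|\le\epsilon$ almost everywhere. A $0$-solution is called *nominal*. Uniqueness is not assumed.

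The origin is *FxTS* if it is Lyapunov stable and all nominal solutions vanish from some common time on. We denote the least such time by $T_0$.

### B. Residual Estimates

We say that $f$ has a *residual estimate* $(R,T)$ if, for all sufficiently small $\epsilon>0$, no $\epsilon$-solution escapes in finite time and every $\epsilon$-solution satisfies

$$\|x(t)\|\le R(\epsilon)\quad\text{for all }t\ge T(\epsilon).$$

Here $T(\epsilon)$ is finite, but may grow arbitrarily fast as $\epsilon\to0$. The estimate has *order* $(\kappa,\beta)$, with $\kappa>0$ and $\beta\in\mathbb R$, if

$$R(\epsilon)=C\epsilon^\kappa\log^\beta(1/\epsilon)$$

for some $C>0$. In the rest of this section, $f$ has an estimate of some order, and $H$ is its Hölder constant on $B_2$.

**Lemma 1.** *The origin is a globally asymptotically stable equilibrium. For small $\epsilon$, every periodic $\epsilon$-solution lies in $B_{R(\epsilon)}$, we have $\|f\|>\epsilon$ outside $B_{R(\epsilon)}$, and*

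$$R(\epsilon)\ge(\epsilon/H)^{1/\alpha}. \tag{4}$$

*Proof.* A periodic solution revisits each of its points after time $T(\epsilon)$, so it lies in $B_{R(\epsilon)}$. A point with $\|f\|\le\epsilon$ is a constant $\epsilon$-solution, so it lies there too. Nominal solutions tend to zero, hence $f(0)=0$. Now $\|f(x)\|\le H\|x\|^\alpha$ on $B_2$ gives (4).

A nominal solution from the origin can be preceded by an arbitrarily long wait there, so it must vanish identically. Solutions depend continuously on the initial state, on compact time intervals, at any initial state whose solution is unique [13, Chapter II, Theorem 3.2]. Thus nominal solutions starting close enough to zero stay in $B_{R(\epsilon)}$ until time $T(\epsilon)$, and the estimate keeps them there afterwards. ∎

### C. Length of Nominal Trajectories

Write $\epsilon_k=2^{-k}$ and $R_k=R(\epsilon_k)$. The next lemma is the source of the dimension dependence. A trajectory cannot return close to its own past, because a disturbance could then close it into a loop.

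**Lemma 2.** *For all large $k$, the length traveled by any nominal solution in $B_{R_k}\setminus B_{R_{k+1}}$ is at most a constant multiple of*

$$L_k=R_k^n\,\epsilon_k^{-(n-1)/\alpha},$$

*and the time spent there is at most a constant multiple of $L_k/\epsilon_k$.*

*Proof.* Take $k$ so large that nominal solutions from $B_{R_k}$ stay in $B_1$. Put $\epsilon=\epsilon_{k+1}$ and $h=\frac13(\epsilon/2H)^{1/\alpha}$. By (4), $h\le R_k$. Hence the shell can be partitioned into $\lesssim(R_k/h)^n$ Borel sets of diameter at most $h$. Let $S$ be one of them, let $p=x(t_1)\in S$, and put $\nu=\|f(p)\|>\epsilon$.

Suppose that $x(t_2)\in S$ with $t_2-t_1\ge2h/\epsilon$. The curve

$$z(t)=x(t)-\frac{t-t_1}{t_2-t_1}\big(x(t_2)-p\big),\qquad t_1\le t\le t_2,$$

is closed, lies in $B_2$, and satisfies

$$\|\dot z-f(z)\|\le Hh^\alpha+\frac{h}{t_2-t_1}\le\epsilon.$$

Repeating it gives a periodic $\epsilon$-solution through $p\notin B_{R(\epsilon)}$, contrary to Lemma 1. Thus all later visits to $S$ occur before $t_1+2h/\epsilon$.

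Within distance $W=(\nu/2H)^{1/\alpha}$ of $p$, the solution has $\|\dot x-f(p)\|\le\nu/2$. It therefore remains within that distance for a time at least $2W/(3\nu)\ge2h/\epsilon$. During this time, $\|x(t)-p\|\ge\nu(t-t_1)/2$. Consequently, all later visits to $S$ occur by time $t_1+2h/\nu$, at speed at most $3\nu/2$.

Since the visit $t_1$ was arbitrary, the total length in $S$ is at most $3h$. Summing over $S$ gives the length bound. The time bound follows because $\|f\|>\epsilon$ on the shell. ∎

In particular, for $j=1,2$, an estimate of order $(\kappa_j,\beta)$ gives

$$L_k\asymp \epsilon_k^{\,j}\,k^{n\beta}. \tag{5}$$

## III. Case Study: A Coiled Feedback

In this section, we design a feedback $u=f(x)$ for $\dot x=u+\phi$ that makes Lemma 2 sharp.

### A. Problem Formulation

Let $a$ and $v$ be $C^1$ functions on $(0,1]$ with $a(1)=v(1)=1$ and

$$0<a\le v\le r^\alpha,\qquad 0\le \frac{ra'}{a}\le C,\qquad 0\le\frac{rv'}{v}\le C. \tag{6}$$

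They will set the falling speed and the rotation speed at radius $r$. Define the width $w=a^{1/\alpha}$ on $(0,1]$. For $r\ge1$, put $a=v=r^2$ and $w=r$. All three functions are nondecreasing and change by a bounded factor when $r$ doubles. With $\Omega(r)=v(r)/r$, we have

$$w\le r,\qquad w'\lesssim1,\qquad \Omega w\le a. \tag{7}$$

For $r\le1$, the last inequality follows from $va^{1/\alpha-1}\le v^{1/\alpha}\le r$.

**Problem 1.** *Find $f\in\mathcal H^\alpha$ with a trajectory that makes about $(r/w(r))^{n-1}$ turns, at speed about $v(r)$, in each dyadic shell of radius $r$. Disturbances of size below $a(r)/2$ must be unable to hold the state far outside $B_r$.*

We place this trajectory in a thin tube and let the state fall quickly everywhere else. A disturbance can push the state out of the tube, but the state can then only land on a later part of it.

Let $\Pi=\{y\in\mathbb R^n: y_1>0,\ y_2=0\}$. Let $Q_\theta$ be the rotation by the angle $2\pi\theta$ in the first two coordinates.

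**Lemma 3.** *There is a curve $\eta:\mathbb R\to\Pi$, with locally Lipschitz derivative, such that the following hold with $\rho=\|\eta\|$:*

*(i) $\rho$ is nonincreasing from $\infty$ to $0$, and $\eta_1\ge\rho/2$;*

*(ii) $\|\eta'\|+\|\eta''\|\lesssim w(\rho)$ almost everywhere;*

*(iii) $\|\eta(\theta+i)-\eta(\theta)\|\gtrsim w(\rho(\theta))$ for all $\theta$ and all integers $i\ne0$;*

*(iv) for $r=2^{-k}$, $k\in\mathbb Z$, the interval $I_k=\{\theta:r/2<\rho(\theta)\le r\}$ has length $\asymp(r/w(r))^{n-1}$.*

The Appendix contains the proof.

### B. The Feedback

Put $b(\theta)=\delta w(\rho(\theta))$. By (7) and Lemma 3(iii), we can fix $0<\delta\le1/36$ with two properties. First, $s-\delta w(s)$ is strictly increasing. Second, for each $\theta$, the balls of radius $9b(\theta+i)$ about $\eta(\theta+i)$, $i\in\mathbb Z$, are disjoint.

The *tube* consists of the points $x=Q_\theta y$, with $\theta\in\mathbb R$ and $y\in\Pi$, for which

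$$d=\frac{\|y-\eta(\theta)\|}{b(\theta)}<9.$$

By disjointness, $(\theta,y)$ are single-valued smooth coordinates on the tube. There, $y_1\ge\rho/4$ and $3\rho/4\le\|x\|\le5\rho/4$. We call $\{d\le1\}$ the *core* and $\{d\le7\}$ the *sleeve*. Each set $\{d\le c\}$ with $c<9$ is closed in $\mathbb R^n\setminus\{0\}$.

Set $f(0)=0$. Elsewhere outside the tube, let $f$ equal

$$f_0(x)=2\pi\Omega(\|x\|)(-x_2,x_1,0,\dots,0)-Ka(\|x\|)\frac{x}{\|x\|},$$

where $K>1$ is a gain. In the tube, define $f$ by

$$\begin{aligned}
\dot\theta&=\chi_2\,\Omega(\rho)+(1-\chi_2)\,\Omega(\|y\|),\\
\dot y&=\chi_1\,\Omega(\rho)\,\eta'(\theta)-(1-\chi_1)\,Ka(\|y\|)\frac{y}{\|y\|},
\end{aligned}$$

where $\chi_1=\max\{0,1-d\}$ and $\chi_2=\min\{1,\max\{0,8-d\}\}$. This agrees with $f_0$ for $d\ge8$. The relations $y=\eta(\theta)$ and $\dot\theta=\Omega(\rho)$ define nominal solutions, which we call *central*.

**Lemma 4.** *The field $f$ belongs to $\mathcal H^\alpha$ and is locally Lipschitz away from the origin.*

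*Proof.* Local Lipschitz continuity follows from the formulas. Consider points of norm comparable to $r\le1$, and evaluate $a,v,w$ at $r$. There, $\|f_0\|\lesssim v$ and $\|Df_0\|\lesssim v/r$.

The difference $q=f-f_0$ vanishes outside $\{d\le8\}$. In tube coordinates, its components are

$$\chi_2\big(\Omega(\rho)-\Omega(\|y\|)\big),\qquad \chi_1\Big(\Omega(\rho)\eta'+Ka(\|y\|)\frac y{\|y\|}\Big).$$

The first is $O(vw/r^2)$ and is multiplied by $2\pi y_1$ in Cartesian coordinates. Hence $\|q\|\lesssim vw/r+a\lesssim a$. As functions of $x$, the quantities $\theta$, $y$ and $d$ have derivatives $O(1/r)$, $O(1)$ and $O(1/w)$, respectively. With Lemma 3(ii) and (7), this gives $\|Dq\|\lesssim v/r+a/w\lesssim a/w$ almost everywhere.

Now let $\|x'\|\le\|x\|=r$ and $\Delta=\|x-x'\|$. If $\Delta\le r/2$, then

$$\|f(x)-f(x')\|\lesssim v\Delta/r+a\min\{1,\Delta/w\}\lesssim\Delta^\alpha,$$

since $v\le r^\alpha$ and $a=w^\alpha$. If $\Delta>r/2$, the same bound follows from $\|f\|\lesssim r^\alpha$ on $B_r$. ∎

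### C. Convergence Time

Wherever $v(\rho(\theta))>\epsilon$, define

$$\sigma_\epsilon(\theta)=\int_{-\infty}^\theta\frac{\rho(s)}{v(\rho(s))-\epsilon}\,ds.$$

The integral converges, since $I_k$ contributes $O(2^k)$ as $k\to-\infty$. Increments of $\sigma_0$ are the travel times of central solutions. The next lemma bounds the time for all disturbed solutions without losing a constant factor.

**Lemma 5.** *For sufficiently large $K$, the following holds. Let $\theta_*\in\mathbb R$, $r=\rho(\theta_*)$ and $0\le\epsilon\le a(r)/2$. Then every $\epsilon$-solution is bounded and satisfies $\|x(t)\|\le4r$ for all $t\ge\sigma_\epsilon(\theta_*)$.*

*Proof.* The implied constants in this proof do not depend on $K$. Consider a piece of an $\epsilon$-solution, parametrized on $[0,\tau]$, along which $\|x\|\ge2r$. Whenever it is in the tube, $\rho\ge8r/5$ and hence $\theta<\theta_*$.

In the tube, the disturbance changes $\dot y$ by at most $\epsilon$ and $\dot\theta$ by at most $\epsilon/(2\pi y_1)\le\epsilon/\rho$. Therefore

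$$\frac{d}{dt}\sigma_\epsilon(\theta)\ge1,\qquad 0<\dot\theta\le2\Omega(\rho)\qquad\text{in the sleeve}. \tag{8}$$

Since $\epsilon\le a(\|x\|)$, we also have

$$\frac d{dt}\|x\|\le-(K-1)a(\|x\|)\qquad\text{outside the core}. \tag{9}$$

We first compare falling with moving along the tube. Let $\theta_1<\theta_2\le\theta_*$, write $\rho_i=\rho(\theta_i)$ and $b_i=b(\theta_i)$, and suppose that $\rho_1-\rho_2\ge b_1$. Using $b_2\le b_1$, the doubling property of $a$, Lemma 3(ii) and (7), we obtain

$$\int_{\rho_2-b_2}^{\rho_1+b_1}\frac{ds}{a(s)}\lesssim\int_{\rho_2}^{\rho_1}\frac{ds}{a(s)}\lesssim\int_{\theta_1}^{\theta_2}\frac{w(\rho)}{a(\rho)}\,d\theta\le\int_{\theta_1}^{\theta_2}\frac{d\theta}{\Omega(\rho)}.$$

For large $K$, it follows that

$$\int_{\rho_2-b_2}^{\rho_1+b_1}\frac{ds}{(K-1)a(s)}\le\sigma_\epsilon(\theta_2)-\sigma_\epsilon(\theta_1). \tag{10}$$

This remains true in the limit $\theta_1\to-\infty$.

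Next, consider an excursion $(t_1,t_2)$ between consecutive visits to the core, and suppose that it leaves the sleeve. Put $\theta_i=\theta(t_i)$. Until $d$ first equals $7$, the quantity $D=\|y-\eta\|-7b$ goes from $-6b_1$ to $0$. During that time, (7), (8) and Lemma 3(ii) give

$$\dot D\le(K+C)a(\|x\|)\le2(K-1)a(\|x\|)$$

for large $K$. By (9), $\|x\|$ falls by at least $3b_1$, and it keeps falling until $t_2$. Hence

$$\rho_2-b_2\le\|x(t_2)\|\le\rho_1-2b_1.$$

Since $s-\delta w(s)$ is increasing, $\rho_2<\rho_1$. It follows that $\theta_2>\theta_1$, $b_2\le b_1$ and $\rho_1-\rho_2\ge b_1$. Now (9) and (10) give

$$t_2-t_1\le\sigma_\epsilon(\theta_2)-\sigma_\epsilon(\theta_1).$$

There are finitely many such excursions, because $x$ is uniformly continuous and each has a drop of at least $3\delta w(r)$. At all other times between the first and last visits to the core, (8) applies. Thus $\sigma_\epsilon(\theta(t))-t$ is nondecreasing on the set of visits to the core.

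At the first visit, this quantity is nonnegative by (9) and (10) with $\theta_1=-\infty$. At the last visit, $\rho-r\ge3\rho/8\ge b$. So (9) and (10), with $\theta_2=\theta_*$, bound the remaining time by $\sigma_\epsilon(\theta_*)-\sigma_\epsilon(\theta)$. Moreover, $\rho$ is nonincreasing over the visits, $\big|\|x\|-\rho\big|\le\rho/36$ in the core, and $\|x\|$ decreases outside it. Altogether,

$$\tau\le\sigma_\epsilon(\theta_*),\qquad\|x(\tau)\|\le2\|x(0)\|.$$

If the core is never visited, both bounds follow directly from (9) and (10) with $(\theta_1,\theta_2)=(-\infty,\theta_*)$.

The second bound shows that solutions are bounded and cannot leave $B_{4r}$ after meeting $B_{2r}$. The first shows that they meet $B_{2r}$ by time $\sigma_\epsilon(\theta_*)$. ∎

### D. Parameter Selection

Let $j\in\{1,2\}$, and assume $\alpha<1/2$ if $j=2$. Then $1/\kappa_j>\alpha$. For $\beta\in\mathbb R$ and $m\ge0$, choose on $(0,1]$

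$$\ell=1+\gamma\log(1/r),\qquad a=(r\ell^{-\beta})^{1/\kappa_j},\qquad v=a\ell^m. \tag{11}$$

Both $ra'/a$ and $rv'/v$ equal $1/\kappa_j+O(\gamma)$, so (6) holds for small $\gamma>0$. For fixed $A>0$ and small $\epsilon$,

$$a(r)=A\epsilon\quad\Longrightarrow\quad r\asymp\epsilon^{\kappa_j}\log^\beta(1/\epsilon). \tag{12}$$

By Lemma 3(iv) and (2), a central solution crosses the shell of radius $r=2^{-k}\le1$ in time

$$\int_{I_k}\frac{\rho}{v(\rho)}\,d\theta\asymp\frac{r^n}{w(r)^{n-1}v(r)}=a(r)^{j-1}\ell(r)^{n\beta-m}. \tag{13}$$

## IV. Main Results and Discussion

### A. When the Residual Set Forces FxTS

**Theorem 1.** *Let $n\ge2$ and $0<\alpha<1$.*

*(i) If $f\in\mathcal H^\alpha$ has a residual estimate of order $(\kappa_1,\beta)$ with $\beta<-1/n$, then the origin is FxTS.*

*(ii) Some $f\in\mathcal H^\alpha$ has a residual estimate of order $(\kappa_1,-1/n)$, although nominal solutions starting arbitrarily close to the origin fail to reach it in finite time.*

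*Proof.* (i) Fix a large $k_0$. All nominal solutions lie in $B_{R_{k_0}}$ after time $T(\epsilon_{k_0})$. By Lemma 2 and (5), they spend a time at most $C\sum_{k\ge k_0}k^{n\beta}<\infty$ in $B_{R_{k_0}}\setminus\{0\}$. Lemma 1 supplies Lyapunov stability.

(ii) Use (11) with $j=1$, $\beta=-1/n$ and $m=0$. Lemma 5 with $a(r)=2\epsilon$, together with (12), gives the estimate. By (13), a central solution needs a time $\asymp1/k$ to cross the $k$th shell. These times have infinite sum. ∎

### B. The Smallest Residual Set at the Deadline

**Theorem 2.** *Let $n\ge2$ and $0<\alpha<1/2$.*

*(i) No $f\in\mathcal H^\alpha$ with an FxTS origin has a residual estimate of order $(\kappa_2,1/n)$ with $T(\epsilon)\le T_0+o(\epsilon)$.*

*(ii) For every $\beta>1/n$, some $f\in\mathcal H^\alpha$ with an FxTS origin has a residual estimate of order $(\kappa_2,\beta)$ with $T(\epsilon)=T_0$. The value $T_0>0$ can be prescribed.*

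*Proof.* (i) Suppose that such an $f$ exists. Summing Lemma 2 over shells and using (5), we find that for large $k$ every nominal solution has

$$\text{length}\le Ck\epsilon_k^2,\qquad\text{time}\le Ck\epsilon_k\qquad\text{in }B_{R_k}\setminus\{0\}. \tag{14}$$

Fix $k_1$ such that, for $k\ge k_1$, (14) holds, its time bound is below $T_0/2$, and $R_k\le1$ is strictly decreasing. Put

$$c=\frac{R_{k_1}-R_{k_1+1}}{\max_{B_1}\|f\|^2}>0.$$

Then fix $k_0>k_1$ such that $T(\epsilon_k)\le T_0+c\epsilon_k/4$ for $k\ge k_0$.

Given $N>k_0$, the minimality of $T_0$ provides a nominal solution $x$ that first reaches the origin at a time

$$\tau>\max\{T_0/2,\ T_0-c\epsilon_N/4\}.$$

By (14), it visits the complement of $B_{R_{k_1}}$. For $t<\tau$ and $k\ge k_1$, define

$$J(t)=\int_0^t\frac{ds}{\|f(x(s))\|},\qquad t_k=\sup\{t:\|x(t)\|>R_k\},$$

and put $J_k=J(t_k)$ and $s_k=\tau-t_k>0$. The passage over $[t_{k_1},t_{k_1+1}]$ shows that $J_k\ge c$ for $k\ge k_0$.

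The disturbance

$$\phi(x)=-\frac{\epsilon f(x)}{\|f(x)\|+\epsilon} \tag{15}$$

preserves the path of $x$, but the point $x(t)$ is now reached at time $t+\epsilon J(t)$. The residual estimate therefore gives $t_k+\epsilon_kJ_k\le T(\epsilon_k)$. Thus

$$s_k\ge\epsilon_k(J_k-c/2)\ge\epsilon_kJ_k/2,\qquad k_0\le k\le N. \tag{16}$$

On $[t_k,t_{k+1}]$, the solution lies in $B_{R_k}$. The Cauchy–Schwarz inequality and (14) yield

$$(s_k-s_{k+1})^2\le Ck\epsilon_k^2\,(J_{k+1}-J_k).$$

Put $\lambda_k=\log(s_k/s_{k+1})$. Combining the last inequality with (16) gives, for $k_0\le k<N$,

$$\frac1{J_k}-\frac1{J_{k+1}}\ge\frac{(s_k-s_{k+1})^2}{8Ck\,s_ks_{k+1}}=\frac{4\sinh^2(\lambda_k/2)}{8Ck}\ge\frac{\lambda_k^2}{8Ck}.$$

Summing, we obtain

$$\sum_{k=k_0}^{N-1}\frac{\lambda_k^2}{k}\le\frac{8C}{c}. \tag{17}$$

On the other hand, $s_{k_0}\ge c\epsilon_{k_0}/2$ by (16), and $s_i\le Ci2^{-i}$ by (14). Since $\log2>1/2$, there is a constant $C'$, independent of $N$, such that

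$$\sum_{k=k_0}^{i-1}\Big(\lambda_k-\frac12\Big)=\log\frac{s_{k_0}}{s_i}-\frac{i-k_0}2\ge-C',\qquad k_0<i\le N.$$

Summation by parts and the inequality $\lambda^2\ge\frac14+(\lambda-\frac12)$ now give

$$\sum_{k=k_0}^{N-1}\frac{\lambda_k^2}{k}\ge\frac14\sum_{k=k_0}^{N-1}\frac1k-\frac{C'}{k_0}.$$

This contradicts (17) for large $N$.

(ii) Use (11) with $j=2$ and $m=n\beta>1$. By (13), the $k$th shell takes a time $\asymp a(2^{-k})$, so $\sigma_0(\infty)<\infty$. Lemma 5 with $\epsilon=0$ and $\theta_*\to\infty$ shows that all nominal solutions vanish from time $\sigma_0(\infty)$ on. Central solutions starting far away show that no smaller time works. Hence $T_0=\sigma_0(\infty)$.

Next, consider

$$J_*=\int_{-\infty}^\infty\frac{\rho}{v(\rho)^2}\,d\theta.$$

For $k\ge1$, the interval $I_k$ contributes $\asymp a(2^{-k})/v(2^{-k})\asymp k^{-m}$. For $k\le0$, it contributes $\asymp2^{3k}$. Thus $J_*<\infty$.

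Let $r=\rho(\theta_*)\le1$. Counting only the next full shell gives $T_0-\sigma_0(\theta_*)\ge c_*a(r)$ for a constant $c_*>0$. Also, $1/(v-\epsilon)\le1/v+2\epsilon/v^2$ when $v\ge2\epsilon$. Therefore, if $a(r)\ge2\epsilon$,

$$\sigma_\epsilon(\theta_*)\le T_0-c_*a(r)+2\epsilon J_*.$$

Choose $\theta_*$ so that $a(r)=A\epsilon$ with $A=\max\{2,2J_*/c_*\}$. Then $\sigma_\epsilon(\theta_*)\le T_0$, and Lemma 5 and (12) give the estimate. Lemma 1 supplies Lyapunov stability. Finally, multiplying $f$ by a positive constant rescales $T_0$ and preserves the order. ∎

**Corollary 1.** *Let $n\ge2$ and $0<\alpha<1$. Consider all $\kappa$ for which some $f\in\mathcal H^\alpha$ with an FxTS origin has a residual estimate with $R(\epsilon)=O(\epsilon^\kappa)$ and $T(\epsilon)=T_0$. Their supremum is*

$$\min\Big\{\frac1\alpha,\ \frac2n+\frac{n-1}{n\alpha}\Big\}.$$

*Proof.* For $\alpha<1/2$, the minimum is $\kappa_2$ and Theorem 2 applies. For $\alpha\ge1/2$, the minimum is $1/\alpha$, which is an upper bound by (4). To approach it, take the standard radial law

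$$f(x)=-F(\|x\|)\frac{x}{\|x\|},\qquad F(s)=s^\alpha+s^{2-\alpha},$$

for which $T_0=\int_0^\infty ds/F$. If $F(r)\ge2\epsilon$, all $\epsilon$-solutions lie in $B_r$ after time

$$\int_r^\infty\frac{ds}{F-\epsilon}\le T_0-\int_0^r\frac{ds}F+2\epsilon\int_r^\infty\frac{ds}{F^2}. \tag{18}$$

For small $r$, the two integrals on the right are $\asymp r^{1-\alpha}$ and $\lesssim r^{1-2\alpha}\log(1/r)$, respectively. With $r=\epsilon^\kappa$ and $0<\kappa<1/\alpha$, the right side is below $T_0$ for small $\epsilon$. ∎

### C. Discussion

**Remark 1.** The allowance $o(\epsilon)$ in Theorem 2(i) cannot be enlarged to $O(\epsilon)$. For $\alpha<1/2$, the last integral in (18) stays bounded. The radial law therefore reaches the radius $(2\epsilon)^{1/\alpha}$, which has optimal order by (4), by time $T_0+O(\epsilon)$. Thus lateness of order $\epsilon$, as in [1], is the price of passing the exponent $\kappa_2$. In particular, the theorem concerns deadlines equal to the least settling-time bound. A design with a fixed time margin avoids it.

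**Remark 2.** The proof of Theorem 2(i) also works for $n=1$, where $\kappa_2=2$. A radial law leaves lines through the origin invariant, so no radial law in $\mathcal H^\alpha$ exceeds the exponent $2$ at its time $T_0$. For $\alpha<1/2$, the coil is strictly better in every dimension $n\ge2$. For example, if $n=2$ and $\alpha=1/4$, then exponents above $5/2$ force FxTS, exponents above $3$ force lateness, and exponents above $4$ are impossible.

**Remark 3.** The model in [1] has a bounded state-dependent disturbance $\phi(x)$. Theorems 1(i) and 2(i) remain true if the residual estimate is assumed only for Carathéodory solutions under Borel disturbances of that form. Indeed, the proofs use only constant disturbances, the disturbance (15), and the loop in Lemma 2. To realize the loop, consider all closed $\epsilon$-solutions in $B_2$ through $p$. Their periods are bounded away from zero because $\|f(p)\|>\epsilon$. By the Arzelà–Ascoli theorem, one of them, $z$, has least period. It has no self-intersection, since a subloop could be deleted. Setting $\phi(z(t))=\dot z(t)-f(z(t))$ for almost every $t$, and $\phi=0$ elsewhere, gives the required disturbance.

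## V. Conclusion

We found two sharp thresholds for time-invariant Hölder closed loops with small disturbances on all coordinates. Beyond the exponent $\kappa_1$, a uniform residual estimate implies fixed-time stability. Beyond $\kappa_2$, it cannot hold at the least nominal settling-time bound. A single coiled feedback construction shows that the first threshold is exact, and that the second is exact for $\alpha<1/2$. The bounds apply to any plant whose closed loop is in this class, while the examples use full actuation. The corresponding thresholds for a given underactuated plant, such as the vehicle model in [1], remain open.

## Appendix: Proof of Lemma 3

*Proof.* For $(\zeta,z)\in[0,1]^{n-2}\times\mathbb R$, define

$$\Psi(\zeta,z)=2^{-z}\frac{(n,0,\zeta)}{\|(n,0,\zeta)\|}\in\Pi.$$

For $n=2$, the cube is a single point. We have $\|\Psi\|=2^{-z}$ and $\Psi_1\ge\|\Psi\|/2$. The map is a smooth embedding with $\Psi(\zeta,z+1)=\Psi(\zeta,z)/2$. Hence, on $k\le z\le k+2$, it multiplies distances by a factor $\asymp2^{-k}$, and its first two derivatives are $O(2^{-k})$.

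Let $M_k$ be the least power of two with $M_k\ge2^{1-k}/w(2^{-k})$. Then $M_k\ge2$ and $M_{k+1}\asymp M_k$. The grid $\{0,1/M_k,\dots,1\}^{n-2}$ has a back-and-forth path that starts at $0$ and visits each vertex once. Follow this path at height $z=k$, increase $z$ by $1/M_k$, follow it in reverse, increase $z$ again, and continue in this way. Since $M_k$ is even, we arrive at $(0,k+1)$ after $M_k(M_k+1)^{n-2}$ edges.

Joining these paths for all $k\in\mathbb Z$ gives a self-avoiding path with vertices $P_i$, $i\in\mathbb Z$, along which $z$ is nondecreasing. Set

$$\eta(i+s)=\Psi\big(P_i+(3s^2-2s^3)(P_{i+1}-P_i)\big),\qquad0\le s\le1.$$

The derivative vanishes at the integers, so it is locally Lipschitz. Properties (i), (ii) and (iv) follow from the construction and from $2^{-k}/M_k\asymp w(2^{-k})$.

For (iii), take two parameters that differ by a nonzero integer. If their heights differ by at least $1$, their radii differ by a factor of at least $2$. The claim then follows from $w(r)\le r$.

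Otherwise, both heights lie in some interval $[k,k+2)$. In this region, the path follows the edges of the lattice with mesh $h=1/\max\{M_k,M_{k+1}\}$, because both $M_k$ and $M_{k+1}$ are powers of two. The two parameters have the same fractional part, so the arc between the two points has length at least $h$.

If the points lie on disjoint edges of this lattice, their $\ell^1$ distance is at least $h$. If their edges meet, self-avoidance makes those edges equal or consecutive, and the $\ell^1$ distance equals the arc length. In both cases, their images under $\Psi$ are at distance $\gtrsim2^{-k}h\asymp w(\rho)$. ∎
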